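# The Exact Subpacketization of Optimal Shared-Cache Coded Caching with Uncoded Placement and Cache Loads within a Factor of Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks into how few subpackets a file can be split when the sizes of $\Lambda$ shared caches are tailored to their loads. There are $K$ users, $N\ge K$ files and a total storage of $t$ libraries. Placement is uncoded and delivery is arbitrary. Let $e_t$ be the $t$-th elementary symmetric polynomial of the loads. When the loads lie within a factor of two of each other, we prove that the optimal worst-case delay is $e_{t+1}/e_t$, interpolated linearly between integer budgets. This removes the regularity assumption of the best previous converse. The statement fails, at some real budget, if two is replaced by any larger constant. For loads within a factor of two and integer $1\le t\le\Lambda-1$, we show that the optimal delay is attainable with $S$ subpackets if and only if $S$ is a multiple of $e_t/\alpha_t$, where $\alpha_t$ is the greatest common divisor of the terms of $e_t$. The same holds for arbitrary loads among regular placements. Finally, consider random association with many users. For almost every intensity vector with entries within a factor of two, a relative delay loss of $\epsilon$ costs exactly $\epsilon^{-1+1/\binom{\Lambda}{t}+o(1)}$ subpackets.

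## I. Introduction

Coded caching [1] uses stored content to make one transmission useful to many users. Its delay is optimal under uncoded placement when there are at least as many files as users [2], [3], but it requires files to be cut into many subpackets. When each user has its own cache and all caches are equal, this cost is known to be unavoidable: a symmetric uncoded scheme with optimal delay needs a multiple of $\binom Kt$ subpackets [4]. Bounds for one-shot delivery at fixed subpacketization appear in [5].

### A. Shared caches with optimized sizes

In a shared-cache network [6], cache $\lambda$ assists $v_\lambda$ users. The work in [7] adapted the cache sizes to these loads, and achieved the delay $e_{t+1}/e_t$ with $e_t$ subpackets. Malik, Serbetci and Elia [8] extended the scheme to random association. They also lowered the subpacketization to $e_t/\alpha^t$, where $\alpha$ is the greatest common divisor (GCD) of the loads. They suggested adding virtual users to enlarge $\alpha$, and left the resulting trade-off open.

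The work in [9] later proved that $e_{t+1}/e_t$ is optimal among *regular* placements, which store every bit in exactly $t$ caches. It also studied the robustness of the scheme to uncertain loads.

It is surprising that a network's subpacketization should depend on the prime factors of its user counts. We therefore ask: *is this dependence a feature of the construction or of the network, and what is the true minimum?* To our knowledge, no lower bound on this subpacketization has been given for unequal loads.

We show that the dependence is real, but that it is governed by the GCD of the $t$-fold products of the loads. This can exceed $\alpha^t$ by a factor exponential in $t$. The improved scheme is simple, and most of the work lies in the converse. To exclude every uncoded placement, we must first prove that $e_{t+1}/e_t$ is optimal without regularity. We do so for load ratios up to two, for any number of caches.

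### B. Notations

We write $[\Lambda]=\{1,\dots,\Lambda\}$. For a positive vector $\mathbf v\in\mathbb R^\Lambda$ and $\tau\subseteq[\Lambda]$, let

$$v^\tau=\prod_{\lambda\in\tau}v_\lambda,\qquad e_s=\sum_{|\tau|=s}v^\tau,\qquad r_s=\frac{e_{s+1}}{e_s}\quad(0\le s\le\Lambda),$$

where $e_s=0$ for $s<0$ and for $s>\Lambda$. For $0\le k\le\Lambda-1$, let $L_k$ be the affine function with $L_k(k)=r_k$ and $L_k(k+1)=r_{k+1}$. A superscript $-j$ means that cache $j$ has been deleted. We call $\mathbf v$ *2-balanced* if $v_{\max}\le2v_{\min}$.

## II. Network Setting

A base station holds $N\ge K$ independent unit-size files and serves $K$ users over an error-free broadcast link. Each user reads one of $\Lambda\ge2$ caches. The cache population vector $\mathbf V=[v_1,\dots,v_\Lambda]$ arises in one of two ways.

- **Fixed association.** $\mathbf V$ is a positive integer vector known during placement. We set $\mathbf p=\mathbf V/K$.
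- **Random association.** Each user independently joins cache $\lambda$ with probability $p_\lambda>0$. Only $\mathbf p$ and $K$ are known during placement.

Placement is uncoded and may differ between files. Let $x^d_\tau$ be the fraction of file $d$ stored in exactly the caches in $\tau$, and let $\bar x_\tau=\frac1N\sum_dx^d_\tau$. The cache sizes are free, subject to

$$\sum_\tau|\tau|\,\bar x_\tau\le t. \tag{1}$$

A placement has *subpacketization* $S$ if every file is split into $S$ equal subpackets and caches store whole subpackets. In that case every $Sx^d_\tau$ is an integer. The delivery code knows the association and the requests. It may be nonlinear and may split subpackets further.

### A. Problem Definition

Let $T(\mathbf V)$ be the delivery time for the worst request vector, and let $\overline T=E[T(\mathbf V)]$. For fixed association, $T^*(t)$ is the infimum of $T(\mathbf V)$ over all schemes with uncoded placement satisfying (1). We seek $T^*(t)$ and the values of $S$ that attain it.

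For random association, fix $\Lambda$, $\mathbf p$, an integer $t$, and any library sizes $N(K)\ge K$. Let $S^*(\epsilon)$ be the least $S$ for which $\overline T\le(1+\epsilon)Kr_t(\mathbf p)$ is achievable with subpacketization $S$ for all sufficiently large $K$.

## III. Main Results

We begin with the optimal delay.

**Theorem 1.** *Under fixed association and uncoded placement, if $\mathbf V$ is 2-balanced, then*

$$T^*(t)=L_k(t)\qquad\text{for all }0\le k\le\Lambda-1,\ t\in[k,k+1]. \tag{2}$$

*For every rational $u>2$, there is a network with $v_{\max}/v_{\min}=u$ for which (2) fails at some $t\in(\Lambda-2,\Lambda-1)$.*

*Proof.* The scheme and the counterexample are in Section IV. The converse is in Sections V-A to V-D. ∎

The next result answers our question. Define

$$\alpha_t=\gcd\{v^\tau:|\tau|=t\},\qquad S_t=e_t/\alpha_t .$$

**Theorem 2.** *Consider fixed association and an integer $1\le t\le\Lambda-1$. If $\mathbf V$ is 2-balanced, then an uncoded placement with subpacketization $S$ and delay at most $e_{t+1}/e_t$ exists if and only if $S_t$ divides $S$. For arbitrary $\mathbf V$, the same equivalence holds among regular placements.*

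*Proof.* See Sections IV-B and V-E. ∎

**Remark 1.** The exponent of a prime in $\alpha_t$ is the sum of its $t$ smallest exponents among the loads. Hence the subpacketization $e_t/\alpha^t$ of [8] equals $S_t$ exactly when every $\Lambda-t+1$ of the loads have GCD $\alpha$. For $\mathbf V=[3,\dots,3,2]$ it exceeds $S_t$ by the factor $3^{t-1}$.

Our last result concerns the trade-off left open in [8].

**Theorem 3.** *Consider random association, uncoded placement and an integer $1\le t\le\Lambda-1$. Let $J=\binom\Lambda t$.*

*(a) For every $\mathbf p$, $K$ and $S$, some placement with subpacketization $S$ achieves*

$$\overline T\le\Big(1+\frac{J-1}S\Big)\Big(1+\sqrt{\frac{t+1}{Kp_{\min}}}\Big)Kr_t(\mathbf p).$$

*If $\mathbf p$ is 2-balanced, every uncoded placement has $\overline T\ge Kr_t(\mathbf p)$.*

*(b) For Lebesgue-almost every 2-balanced $\mathbf p$, as $\epsilon\to0$,*

$$S^*(\epsilon)=\epsilon^{-(1-1/J)+o(1)}.$$

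*(c) Restrict the placement to the form used in [8]: for some integer vector $\hat{\mathbf v}$, each $t$-set $\tau$ receives $\hat v^\tau$ of the $S=e_t(\hat{\mathbf v})$ subpackets. For almost every 2-balanced $\mathbf p$, the same accuracy then requires $S\ge\epsilon^{-t(1-1/\Lambda)+o(1)}$.*

*Proof.* See Sections IV-B, V-C and V-F. ∎

Part (c) covers every way of adding virtual users. For $t\ge2$, none of them reaches the optimal exponent.

## IV. Placement and Delivery

### A. Content Placement

Let $t$ be an integer. Choose non-negative integers $(q_\tau)_{|\tau|=t}$ with sum $S$, and store $q_\tau$ subpackets of each file in exactly the caches in $\tau$. The target proportions are

$$x^*_\tau=p^\tau/e_t(\mathbf p)\quad\text{for }|\tau|=t,\qquad x^*_\tau=0\quad\text{otherwise}.$$

These are the proportions of [7]–[9]. Subfile sizes of this product form also appear in [10].

### B. Content Delivery

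Take a $(t+1)$-set $\sigma$. For each $\lambda\in\sigma$, concatenate the $v_\lambda q_{\sigma\setminus\lambda}$ subpackets of type $\sigma\setminus\lambda$ requested at cache $\lambda$. Pad these blocks with zeros to a common length and send their XOR. Each cache in $\sigma$ stores every block except its own, so all users decode and

$$T(\mathbf V)\le\frac1S\sum_{|\sigma|=t+1}\max_{\lambda\in\sigma}v_\lambda q_{\sigma\setminus\lambda}. \tag{3}$$

**Case 1: Fixed association.** The numbers $Sx^*_\tau=Sv^\tau/e_t$ are all integers if and only if $e_t$ divides $S\alpha_t$, that is, if and only if $S_t$ divides $S$. With $q_\tau=Sx^*_\tau$, all blocks for $\sigma$ have length $Sv^\sigma/e_t$, and (3) equals $r_t$. This proves sufficiency in Theorem 2. Memory sharing then gives achievability in Theorem 1.

**Case 2: Random association.** Suppose that $q_\tau/S\le(1+\delta)x^*_\tau$ for all $\tau$. Then (3) is at most

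$$(1+\delta)\sum_{|\sigma|=t+1}\frac{p^\sigma}{e_t(\mathbf p)}\max_{\lambda\in\sigma}\frac{v_\lambda}{p_\lambda}.$$

Each $v_\lambda/p_\lambda$ has mean $K$ and variance at most $K/p_{\min}$. Bounding the largest deviation by the Euclidean norm of the $t+1$ deviations gives

$$\overline T\le(1+\delta)\Big(1+\sqrt{\frac{t+1}{Kp_{\min}}}\Big)Kr_t(\mathbf p). \tag{4}$$

We now round down, as in Jefferson's apportionment method [11]. The integers $\lfloor(S+J-1)x^*_\tau\rfloor$ sum to more than $S-1$, so we can lower them until they sum to $S$. This gives $\delta=(J-1)/S$ and proves the first claim of Theorem 3(a).

**Example.** Let $\mathbf V=[15,12,10]$ and $t=2$. Here $\alpha=1$, so [7] and [8] both use $450$ subpackets. However, $\alpha_2=30$, so we can take $(q_{12},q_{13},q_{23})=(6,5,4)$ and $S=15$. The users of each cache miss $60$ subpackets in total. One XOR of three blocks serves them in time $60/15=4=r_2$.

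### C. An Irregular Placement for Larger Load Ratios

Take $h$ heavy caches of load $v_H$ and one light cache of load $v_L$, and put $u=v_H/v_L$. Fix $2\le m\le h$. For every $m$-set $M$ of heavy caches, store $v_L$ subpackets of each file everywhere except in $M$. Store a further $v_H\binom h{m-1}$ subpackets in all the heavy caches only.

For each $(m-1)$-set $M'$ of heavy caches, send the XOR of the following blocks, each of length $v_Hv_L$:

- for each heavy cache $j\notin M'$, the subpackets requested at $j$ that are missing from exactly $M'\cup\{j\}$;
- a new block of the subpackets that the light cache's users lack.

Each addressed cache stores the other blocks, and all requests are met. Sending a subfile in a multicast that uses only part of its side information is an idea from [12]. We obtain

$$S=v_L\tbinom hm+v_H\tbinom h{m-1},\qquad T=v_Hv_L\tbinom h{m-1}\big/S.$$

For $m=2$ the budget $t$ lies in $(\Lambda-2,\Lambda-1)$. Since

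$$r_{\Lambda-1}=\frac{v_H}{h+u},\qquad r_{\Lambda-2}=\frac{2v_H(h+u)}{h(h-1+2u)},$$

we get

$$\frac{L_{\Lambda-2}(t)}{T}=\frac u{h+u}+\frac{(h-1)(h+u)}{h(h-1+2u)}=1+\frac{u\,((u-2)h-u)}{h(h+u)(h-1+2u)}.$$

For $u>2$ and $h>u/(u-2)$ this exceeds $1$, which proves the last claim of Theorem 1.

**Remark 2.** Some hypothesis is needed at integer budgets too. The choice $m=3$, $h=20$, $v_H=6$, $v_L=1$ gives $t=19$ and $T=1/2<78/155=r_{19}$. Its subpacketization $2280$ is not a multiple of $S_{19}=310$.

## V. Converse

Every ordering of the caches gives a lower bound on the delay. We construct a random ordering whose average bound is tight for two consecutive budgets at once. We then show that near-equality determines the placement of each file.

For a positive vector $\mathbf v$ and an ordering $\pi$, let $c_\pi(\tau)$ be the total load of the caches that precede every member of $\tau$. In particular, $c_\pi(\emptyset)=\sum_\lambda v_\lambda$.

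### A. An Index-Coding Bound

For $P\subseteq[\Lambda]$, let $\mu^d(P)$ be the sum of $x^d_\tau$ over all nonempty $\tau$ disjoint from $P$. Let $\bar\mu(P)$ be its average over files, and put $\Delta(P)=\frac1N\sum_d|\mu^d(P)-\bar\mu(P)|$. Let $\nu=E[\min_\lambda v_\lambda]$.

**Lemma 1.** *Let $P_i$ be the set of the first $i$ caches of $\pi$, and compute $c_\pi$ from $\mathbf p$. Under either association model, for $1\le i<\Lambda$,*

$$\overline T\ge K\sum_\tau\bar x_\tau c_\pi(\tau)+\frac\nu2\,\Delta(P_i). \tag{5}$$

*Proof.* Fix the association. For distinct requests, the acyclic bound of [2], [3], [6] reads

$$T(\mathbf V)\ge\sum_{l=1}^{\Lambda}\ \sum_{d\text{ requested at }\pi(l)}\big(x^d_\emptyset+\mu^d(P_l)\big). \tag{6}$$

Indeed, a receiver given all library bits not counted in (6) can recover the counted ones by simulating the caches in the order $\pi$.

Draw the distinct requests uniformly. The mean of the right side of (6) is linear in $\mathbf V$, and its expectation over $\mathbf V$ is the first term of (5).

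Next form $\min_\lambda v_\lambda$ disjoint pairs, each with one user of $\pi(i)$ and one user of $\pi(\Lambda)$. Exchanging their requests $d,d'$ changes the right side of (6) by $\mu^{d'}(P_i)-\mu^d(P_i)$. Make the exchange whenever this is positive. The mean gain per pair is $\frac12E|\mu^{d'}(P_i)-\mu^d(P_i)|$. This is at least its value for independent $d,d'$, which is at least $\Delta(P_i)/2$ by Jensen's inequality. ∎

### B. Elementary Symmetric Polynomials

Newton's inequalities give $r_0>r_1>\dots>r_\Lambda=0$. We also use

$$e_{s+1}=e^{-j}_{s+1}+v_je^{-j}_s,\qquad\sum_je^{-j}_s=(\Lambda-s)e_s,\qquad\sum_jv_je^{-j}_s=(s+1)e_{s+1}. \tag{7}$$

In particular, $v_j+r_s^{-j}=e_{s+1}/e_s^{-j}$ for $0\le s\le\Lambda-1$.

**Lemma 2.** *Let $0\le s\le\Lambda-1$.*

*(i) If $v_j\ge v_l$, then $r_s^{-j}\le r_s^{-l}$.*

*(ii) $\frac{\Lambda-s-1}{\Lambda-s}\,r_s$ is a weighted mean of the numbers $r_s^{-j}$.*

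*(iii) $(\Lambda-s)\frac{e_s}{e_{s+1}}-(\Lambda-s+1)\frac{e_{s-1}}{e_s}$ is a weighted mean of the numbers $1/v_j$.*

*Proof.* (i) Let $g_s$ be the polynomials of the network without $j$ and $l$. The function $v\mapsto(g_{s+1}+vg_s)/(g_s+vg_{s-1})$ is nondecreasing, because $g_s^2\ge g_{s-1}g_{s+1}$. It equals $r_s^{-j}$ at $v_l$ and $r_s^{-l}$ at $v_j$.

(ii) By (7), the quantity equals $\sum_je_{s+1}^{-j}/\sum_je_s^{-j}$.

(iii) Put $\gamma_j(s)=v_je^{-j}_{s-1}/e_s$, so that $\sum_j\gamma_j(s)=s$. We have $\gamma_j(0)=0$ and $\gamma_j(s+1)=v_j/(v_j+r_s^{-j})$, so $\gamma_j$ is increasing. By (7), the quantity equals $\sum_j(\gamma_j(s+1)-\gamma_j(s))/v_j$. ∎

### C. Random Orderings

The first construction recovers the converse of [9] for regular placements, in a form that we need later.

**Lemma 3.** *For any positive $\mathbf v$ and integer $0\le t\le\Lambda$, some distribution with full support on the orderings satisfies $E\,c_\pi(\tau)=r_t$ for all $|\tau|=t$.*

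*Proof.* Use induction on $\Lambda-t$, starting with the uniform distribution at $\Lambda=t$. For $\Lambda>t$, put $j$ first with probability

$$\frac{e_t^{-j}}{(\Lambda-t)e_t}=\frac{r_t}{(\Lambda-t)(v_j+r_t^{-j})},$$

and order the remaining caches by induction. Each of the $\Lambda-t$ choices $j\notin\tau$ contributes $r_t/(\Lambda-t)$, and the other choices contribute zero. ∎

The next lemma controls sets of every size.

**Lemma 4.** *If $\mathbf v$ is 2-balanced and $0\le k\le\Lambda-1$, then some random ordering satisfies*

$$E\,c_\pi(\tau)\ge L_k(|\tau|)\qquad\text{for all }\tau\subseteq[\Lambda],$$

*with strict inequality when $|\tau|\notin\{k,k+1\}$.*

*Proof.* Keep $k$ fixed and use induction on $n=\Lambda-k-1$. Write $m=\Lambda-|\tau|$.

If $n=0$, then $r_k=1/\sum_jv_j^{-1}$ and $L_k(|\tau|)=mr_k$. Put $j$ first with probability $r_k/v_j$, and order the rest uniformly. The first position contributes $mr_k$ in expectation. The second contributes a positive amount when $m\ge2$.

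Now let $n\ge1$. Let $\pi_j$ consist of $j$ followed by the random ordering that induction provides for the other caches. Then $c_{\pi_j}(\tau)=0$ for $j\in\tau$, and

$$E\,c_{\pi_j}(\tau)\ge v_j+L_k^{-j}(|\tau|)\qquad\text{for }j\notin\tau.$$

Let $\pi'_j$ be obtained from $\pi_j$ by moving an independent, uniformly chosen cache to the front. A cache $\lambda\notin\tau$ precedes $\tau$ in $\pi'_j$ in exactly two cases: it was the cache moved, or it already preceded $\tau$ and the moved cache lies outside $\tau\cup\{\lambda\}$. Thus

$$\Lambda\,E\,c_{\pi_j'}(\tau)=\sum_{\lambda\notin\tau}v_\lambda+(m-1)\,E\,c_{\pi_j}(\tau). \tag{8}$$

We will use $\pi_j$ with probability $a_j$ and $\pi'_j$ with probability $\Lambda b_j$. Put $\theta=r_{k+1}/n$ and $\theta'=r_k/(n+1)$. For a parameter $b$, define

$$w_j=\frac{\theta-bv_j}{v_j+r_{k+1}^{-j}},\quad w'_j=\frac{\theta'-bv_j}{v_j+r_k^{-j}},\quad b_j=w'_j-w_j,\quad a_j=nw_j-(n-1)w'_j. \tag{9}$$

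By (7), $\sum_jw_j=1-(k+2)b$ and $\sum_jw'_j=1-(k+1)b$. Hence $\sum_jb_j=b$ and $\sum_j(a_j+\Lambda b_j)=1$, whatever the value of $b$. Lemma 5 below shows that $\theta'>\theta$, and that some $b$ makes all $a_j$ and $b_j$ non-negative.

For this mixture and $m\ge1$, (8) gives $E\,c_\pi(\tau)\ge\sum_{j\notin\tau}Q_j(m)$, where

$$Q_j(m)=\big(a_j+(m-1)b_j\big)\big(v_j+L_k^{-j}(\Lambda-m)\big)+bv_j .$$

This polynomial has degree at most two, and its coefficient of $m^2$ is non-negative. By (9), $Q_j(n)=\theta$ and $Q_j(n+1)=\theta'$. Therefore $Q_j(m)\ge\theta+(m-n)(\theta'-\theta)$ at every integer $m$. It follows that

$$E\,c_\pi(\tau)\ge m\big(\theta+(m-n)(\theta'-\theta)\big)=L_k(|\tau|)+(\theta'-\theta)(m-n)(m-n-1).$$

The equality holds because both sides are quadratics in $m$ with the same leading coefficient, and they agree at $n$ and $n+1$. The inequality is trivial for $m=0$. This completes the induction. ∎

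Apply Lemma 4 to $\mathbf p$ and average (5) over $\pi$. Since $L_k$ is affine and decreasing, (1) gives $\overline T\ge KL_k(t)$, with $L_k$ computed from $\mathbf p$. Each $r_s$ is homogeneous of degree one, so this proves the converses in Theorem 1 and Theorem 3(a).

### D. Non-negativity of the Weights

This is the only step that uses the bound on the load ratio.

**Lemma 5.** *If $\mathbf v$ is 2-balanced and $n=\Lambda-k-1\ge1$, then $\theta'>\theta$, and some $b$ makes all $a_j$ and $b_j$ in (9) non-negative.*

*Proof.* Scale the loads so that $v_{\min}=1$. Write

$$r=r_{k+1}=n\theta,\qquad\bar\rho=n\theta',\qquad\rho_j=r_k^{-j},\qquad\rho=\max_j\rho_j,\qquad\rho_{\min}=\min_j\rho_j .$$

By Lemma 2(i), $\rho$ is attained at a lightest cache and $\rho_{\min}$ at a heaviest one. By (7),

$$r=\rho_j\,\frac{v_j+r_{k+1}^{-j}}{v_j+\rho_j}<\rho_j . \tag{10}$$

Lemma 2(ii) now gives $r<\bar\rho\le\rho$. In particular, $\theta'>\theta$.

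**Step 1: The choice of $b$.** Let

$$\ell(v)=\frac{\theta-bv}{\theta(\bar\rho-r)},$$

and choose $b$ so that $\ell(1)=1/(\rho-r)$. Since $\ell(0)=1/(\bar\rho-r)\ge\ell(1)$, the function $\ell$ is nonincreasing.

Put $C_j=\theta(\bar\rho-r)e_k^{-j}/e_{k+2}>0$. Then $w_j=C_j\rho_j\ell(v_j)$ and $w'_j=C_j(1+r\ell(v_j))$, so

$$b_j=C_j\big[1-(\rho_j-r)\ell(v_j)\big],\qquad a_j=C_j\big[(n\rho_j-(n-1)r)\ell(v_j)-(n-1)\big].$$

We have $\ell(v_j)\le1/(\rho-r)\le1/(\rho_j-r)$, and hence $b_j\ge0$. Since $v_j\le2$, all the $a_j$ are non-negative provided that

$$\ell(2)=\frac2{\rho-r}-\frac1{\bar\rho-r}\ \ge\ \frac{n-1}{n\rho_{\min}-(n-1)r}. \tag{11}$$

**Step 2: Estimates for $\bar\rho$, $\rho_{\min}$ and $r$.** Let $f_s$ be the elementary symmetric polynomials of the $n+k$ loads left after deleting a lightest cache. Then $\rho=f_{k+1}/f_k$. Put

$$z=\frac\rho{1+\rho}\in(0,1),\qquad y_0=\frac{(n+1)f_{k-1}}{nf_k},\qquad\xi=n\Big(\frac1\rho-y_0\Big).$$

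Lemma 2(iii), applied to this smaller network, gives $\frac12\le\xi\le1$. Moreover,

$$\frac{n-\xi z}{nz}=1+y_0\ge1. \tag{12}$$

First,

$$\bar\rho=\frac n{n+1}\cdot\frac{f_{k+1}+f_k}{f_k+f_{k-1}}=\frac{n\rho}{n+(1-\xi)z}. \tag{13}$$

Second, delete also a heaviest remaining cache, of load $v\in[1,2]$. Call the resulting polynomials $g_s$, and put $y=g_{k-1}/g_k$. Lemma 2(i) and (ii), applied to the network of the $f_s$ with $s=k-1$, give $y\ge y_0$. For $k=0$ both numbers are zero. From

$$\rho=\frac{g_{k+1}+vg_k}{g_k+vg_{k-1}},\qquad\rho_{\min}=\frac{g_{k+1}+g_k}{g_k+g_{k-1}}$$

we obtain $\rho_{\min}=\rho-(v-1)\frac{1-\rho y}{1+y}$. The last fraction decreases in $y$, and at $y_0$ it equals $\rho\xi z/(n-\xi z)>0$. Hence

$$\rho_{\min}\ge\rho\,\frac{n-2\xi z}{n-\xi z}. \tag{14}$$

Third, put $\rho'=f_{k+2}/f_{k+1}$. For $n\ge2$, Lemma 2(iii) gives $(n-1)/\rho'\ge n/\rho+1/2$, that is,

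$$\rho'\le\frac{2(n-1)\rho}{2n+\rho}.$$

This also holds for $n=1$, where $\rho'=0$. Let $D=1-r/\rho$. By (10), $D=(\rho-\rho')/(1+\rho)$, and so

$$\frac1D\le\frac{(1+\rho)(2n+\rho)}{\rho(\rho+2)}=\frac nz-\frac{n-1}{2-z}. \tag{15}$$

**Step 3: Proof of (11).** Define

$$A=1-\frac{\bar\rho}\rho=\frac{(1-\xi)z}{n+(1-\xi)z},\qquad B=\frac{n-(n+1)\xi z}{(n-1)(n-\xi z)},$$

with $B=\infty$ when $n=1$. We have $0\le A<D$. By (13) and (14), inequality (11) follows from

$$\frac2D-\frac1{D-A}\ge\frac1{D+B}. \tag{16}$$

By (12), every $\zeta\le\xi$ satisfies

$$n-(n+1)\zeta z\ge n(1-\zeta)z. \tag{17}$$

Thus $B\ge0$, and (16) holds if $\xi=1$, because then $A=0$.

If $\xi<1$, then $A,B>0$, and (16) is equivalent to $1/A-1/B\ge2/D$. The left side equals $\Phi(\xi)$, where

$$\Phi(\zeta)=1+\frac n{(1-\zeta)z}-\frac{(n-1)(n-\zeta z)}{n-(n+1)\zeta z}.$$

On $[\frac12,\xi]$, (17) gives

$$\frac{\Phi'(\zeta)}z=\frac n{(1-\zeta)^2z^2}-\frac{(n-1)n^2}{(n-(n+1)\zeta z)^2}>0 .$$

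Using $\Phi(\xi)\ge\Phi(\frac12)$ and (15), we conclude that

$$\Phi(\xi)-\frac2D\ \ge\ 1+\frac{2(n-1)}{2-z}-\frac{(n-1)(2n-z)}{2n-(n+1)z}\ =\ 1-\frac{(n-1)z^2}{(2-z)(2n-(n+1)z)} .$$

This is positive, since $z<1$ and $2n-(n+1)z>n-1$. ∎

### E. Rigidity of the Optimal Placement

**Lemma 6.** *Fix $\mathbf p$ and an integer $1\le t\le\Lambda-1$. Suppose that $\mathbf p$ is 2-balanced or that the placement is regular. If $\nu\ge Kp_{\min}/2$ and $\overline T\le(1+\epsilon)Kr_t(\mathbf p)$ for some $\epsilon\ge0$, then*

$$\frac1N\sum_d\sum_\tau|x^d_\tau-x^*_\tau|\le C\epsilon,$$

*where $C$ depends only on $\mathbf p$ and $t$.*

*Proof.* All quantities are computed from $\mathbf p$, and all implied constants depend only on $\mathbf p$ and $t$. Put

$$H_\pi=\sum_\tau\bar x_\tau c_\pi(\tau),\qquad\beta=\sum_{|\tau|\ne t}\bar x_\tau .$$

We first find a distribution with full support and a constant $\kappa>0$ such that

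$$E\,H_\pi\ge r_t+\kappa\beta. \tag{18}$$

For a regular placement, $\beta=0$ and Lemma 3 suffices. Otherwise, average the distributions of Lemma 4 for $k=t-1$ and $k=t$, and let $L=(L_{t-1}+L_t)/2$. Then $E\,c_\pi(\tau)\ge L(|\tau|)$, strictly whenever $|\tau|\ne t$. Mixing in the distribution of Lemma 3 with a small positive weight preserves both properties and gives full support. Since $L$ is decreasing and $L(t)=r_t$, (18) follows from (1).

Lemma 1 gives $H_\pi\le(1+\epsilon)r_t$ for every $\pi$. Together with (18) and full support, this yields

$$\beta=O(\epsilon),\qquad H_\pi=r_t+O(\epsilon)\quad\text{for every }\pi .$$

A second use of Lemma 1 now gives $\Delta(P)=O(\epsilon)$ for every nonempty proper subset $P$.

Take $|\sigma|=t+1$ and distinct $i,j\in\sigma$. Compare an ordering that starts with $[\Lambda]\setminus\sigma,\,i,\,j$ with the ordering in which $i$ and $j$ are exchanged. Among the $t$-sets, $c_\pi$ changes only at $\sigma\setminus i$ and $\sigma\setminus j$. Therefore

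$$p_i\bar x_{\sigma\setminus i}-p_j\bar x_{\sigma\setminus j}=O(\epsilon).$$

Any two $t$-sets are connected by single exchanges, so the ratios $\bar x_\tau/p^\tau$ with $|\tau|=t$ agree up to $O(\epsilon)$. Since these $\bar x_\tau$ sum to $1-\beta$, we obtain $\bar x=x^*+O(\epsilon)$.

Finally, let $|\tau|=t$. The difference $\mu^d([\Lambda]\setminus\tau)-x^d_\tau$ lies between $0$ and $\sum_{|\tau'|\ne t}x^d_{\tau'}$. Hence

$$\frac1N\sum_d|x^d_\tau-\bar x_\tau|\le\Delta([\Lambda]\setminus\tau)+2\beta=O(\epsilon).$$

The triangle inequality finishes the proof. ∎

Under fixed association, $\nu=Kp_{\min}$. Lemma 6 with $\epsilon=0$ then forces $x^d=x^*$ for every file. All $Sx^*_\tau$ must therefore be integers, so $S_t$ divides $S$. This completes the proof of Theorem 2.

### F. The Trade-off Exponent

Let $\|\cdot\|$ denote the distance to the nearest integer. We use the following theorem of Kleinbock and Margulis [13]. Suppose that $\varphi_1,\dots,\varphi_M$ are real analytic on a connected open subset of a Euclidean space, and that $1,\varphi_1,\dots,\varphi_M$ are linearly independent over $\mathbb R$. Then at almost every point, for each $\eta>0$ there is a $c>0$ such that

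$$\max_i\|q\varphi_i\|\ge c\,q^{-1/M-\eta}\qquad\text{for all integers }q\ge1. \tag{19}$$

The $J$ functions $x^*_\tau(\mathbf p)$ are analytic on the open simplex and sum to $1$. They are linearly independent, because a homogeneous polynomial that vanishes on the simplex is zero. So (19) applies with $M=J-1$ once one set $\tau_0$ is omitted. It also applies to $(p_1,\dots,p_{\Lambda-1})$ with $M=\Lambda-1$.

Fix a 2-balanced $\mathbf p$ at which both instances hold. Since $\nu/K\to p_{\min}$, Lemma 6 applies for all large $K$.

**Lower bound in Theorem 3(b).** By Lemma 6, some file has $x^d=x^*+O(\epsilon)$. Hence $\|Sx^*_\tau\|=O(\epsilon S)$ for all $\tau$. By (19), $S^{J/(J-1)+\eta}=\Omega(1/\epsilon)$ for every $\eta>0$.

**Upper bound in Theorem 3(b).** For $Q>1$, Dirichlet's theorem gives an integer $1\le S\le Q$ with $\|Sx^*_\tau\|\le Q^{-1/(J-1)}$ for all $\tau\ne\tau_0$. By (19), $S\ge Q^{1-o(1)}$.

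For $\tau\ne\tau_0$, let $q_\tau$ be the integer nearest to $Sx^*_\tau$. Choose $q_{\tau_0}$ so that the sum is $S$. Then

$$|q_\tau/S-x^*_\tau|\le Q^{-J/(J-1)+o(1)}\qquad\text{for all }|\tau|=t .$$

A suitable $Q=\epsilon^{-(1-1/J)+o(1)}$ therefore gives $0\le q_\tau/S\le(1+\epsilon/2)x^*_\tau$. By (4), the required delay is reached for all large $K$.

**Theorem 3(c).** Lemma 6 gives $\hat v^\tau/e_t(\hat{\mathbf v})=x^*_\tau+O(\epsilon)$. For small $\epsilon$, the ratio of these expressions at $\sigma\setminus j$ and $\sigma\setminus i$ gives $\hat v_i/\hat v_j=p_i/p_j+O(\epsilon)$. Thus $\hat{\mathbf v}/q=\mathbf p+O(\epsilon)$, where $q=\sum_\lambda\hat v_\lambda$. By (19), $q\ge\epsilon^{-(1-1/\Lambda)+o(1)}$. Since $e_t(\hat{\mathbf v})=\Theta(q^t)$, the claim follows. ∎

## VI. Numerical Evaluation

The table lists the subpacketization that each scheme uses to reach the same delay $e_{t+1}/e_t$.

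| $\mathbf V$ | $t$ | [7] | [8] | $S_t$ | $S_t$ is minimal among |
|---|---|---|---|---|---|
| $[15,12,10]$ | 2 | 450 | 450 | 15 | uncoded placements |
| $[3,\dots,3,2]$, $\Lambda=10$ | 5 | 51030 | 51030 | 630 | uncoded placements |
| $[8,6,6,4,2,2]$ | 4 | 5264 | 329 | 329 | regular placements |
| $[8,6,6,4,2,2]$ | 5 | 7872 | 246 | 41 | regular placements |
| $[20,15,15,5,5,4]$ | 3 | 19400 | 19400 | 776 | regular placements |

The last three rows use load vectors from [8]. For the final vector, that work proposes adding a virtual user, which gains a factor of about $5^t$ at some cost in delay. Theorem 2 shows that a factor $5^{t-1}$ is available at no cost in delay.

## VII. Conclusion

For cache loads within a factor of two, we determined the optimal delay under uncoded placement at every budget. At integer budgets $1\le t\le\Lambda-1$, we also determined all subpacketizations that attain it. Optimality fixes the subfile proportions of every file, so the arithmetic of the loads is a constraint of the network itself. Under random association, the same rigidity gives the exponent of the delay–subpacketization trade-off for almost every 2-balanced intensity vector.

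Our converses do not cover coded placement, and the optimal uncoded placement for larger load ratios remains open in general. The threshold two is sharp over real budgets. Over integer budgets alone, Theorem 1 and Remark 2 place it between two and six.
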